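# Hiding a Chaotic Probability Model from Large Automata with One Extra State: The Uniformly Positive Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chaotic probability models of Fierens and Fine, a source can make a set $\mathbf M$ of measures **visible** to one family of subsequence selection rules while appearing **temporally homogeneous** to another. We determine how much memory this takes when the second family consists of all rules computed by deterministic automata with $k$ states.

Assume that $\mathbf M$ has at least two elements and gives every outcome a probability bounded away from zero. We ask that $\mathbf M$ be visible, to a small fixed accuracy, on subsequences of a small fixed density. We also ask that all $k$-state rules selecting at least a fraction $k^{-c}$ of the data agree to within $k^{-c}$, for a small constant $c>0$. For all large $k$, the smallest source that does both has **exactly $k+1$ states**. Moreover, among automata with at most $k+1$ states, only the source's own sees more than one measure at this resolution.

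Positivity cannot be dropped, and the fraction $k^{-c}$ cannot be made superpolynomially small. Our construction is random. It requires the measures used to be close on average to their mean, which can be arranged for every such $\mathbf M$.

**Keywords**

chaotic probability, sets of measures, selection rules, finite automata, memory lower bounds

## 1 Introduction

### 1.1 Orientation

Fierens and Fine [5] interpret a set $\mathbf M$ of probability measures through a source that chooses, as a function of the past, the measure in $\mathbf M$ that generates the next outcome. An observer studies the source through relative frequencies along causally selected subsequences. Their Theorems 4 and 5 show that one family of rules may see a single measure where another sees all of $\mathbf M$. We ask **how close in resources the two families can be**, and we measure resources by the number of states of an automaton.

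A source with $k$ states cannot hide from the $k$-state rules, because they can simulate it. One might expect that a source with $k+1$ states does little better. An observer who omits a rarely visited state can follow the source for a long time before losing it. Meanwhile the data keep leaking information about the state, and on the order of $\log k$ observations suffice to predict well again [15]. The observer could give up a few more states and use them to recover.

We show that, for suitable sources, no arrangement of the observer's memory achieves this. A single state separates a model that is fully visible from one that looks like a single measure.

### 1.2 Previous Work

Theorem 4 of [5] gives no bound on the memory of the source. Theorem 5 of [5] treats rules that read only the last $L$ outcomes, under the positivity assumption that we also make. Its source interleaves $R>L$ Markov chains of order $\gamma$, and so stores $R\gamma$ outcomes. That source is exposed by automata exponentially smaller than itself, since a counter modulo $R$ and $\gamma$ stored outcomes suffice to follow one of the chains. Later work supplied universal families of rules [14], [6] and other frequentist accounts of imprecision [7]. To our knowledge it does not address the number of states.

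Finite-state selection goes back to Agafonov [1]. Feder, Merhav and Gutman [4] compare finite-state predictors with finite-history ones, and [3] extends the comparison to other machines. Sharan, Kakade, Liang and Valiant [15] show that histories of length of order $\log s$ are sufficient, and sometimes necessary, to predict an $s$-state hidden Markov source. Their lower bound on history length does not restrict general automata. Macleod and Gleeson [11] ask, in a different model, how well an automaton can be predicted by a smaller one.

The closest results we know that hold against all $k$-state automata come from repeated games. By a counting argument, a random sequence of period $s$ defeats them when $k\log k=o(s)$ (Neyman [12]), and this order is sharp for such sequences (Gossner and Hernández [8]). We use the noise in the source to reach the exact threshold $s=k+1$.

Our proof uses the expansion of random permutations on pairs, in the form proved by Bordenave and Collins [2]. Measuring a bounded-memory observer through inner products of its posterior distributions is an idea familiar from Raz [13]. The ability of automata to accumulate evidence through rare transitions, which our proof must overcome, is due to Hellman and Cover [10].

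### 1.3 Overview

Section 2 describes the source. Section 3 states the results. Theorem 1 says that the source is hidden from every automaton of at most its size except its own. Theorem 2 expresses this in terms of visibility and temporal homogeneity, and Theorem 3 gives the matching limits.

Proofs are in the appendices. The main step, in Appendix A, shows that an observer who retains information about the state must be a copy of the source with a small fraction $\rho$ of defects. Such an observer loses the state at a rate of roughly $\rho$, and regains it at a rate smaller by a power of the number of states.

## 2 From the Model to Data

### 2.1 Finite-State Sources

Let $\mathbf X$ be a sample space with $\xi\ge2$ elements. We use the metric $d(\nu,\nu')=\max_z|\nu(z)-\nu'(z)|$. For $0<\phi\le1/\xi$, let $\mathbf P_\phi$ be the set of measures that give every outcome probability at least $\phi$.

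An **automaton** $(V,\sigma,v_0)$ consists of a finite set $V$, a map $\sigma_a:V\to V$ for each $a\in\mathbf X$, and an initial state $v_0$. We write $\sigma_w$ for the map produced by reading the word $w$. Isomorphisms preserve the transitions and the initial state.

**Definition 1 (Finite-State Source)** *An **$s$-state source** for $\mathbf M$ is an automaton with $s$ states together with a measure $F_v\in\mathbf M$ for each state $v$. Its process measure $P$ is given by*
$$V_0=v_0,\qquad P(X_{t+1}=a\mid X^t)=F_{V_t}(a),\qquad V_{t+1}=\sigma_{X_{t+1}}V_t,$$
*where $X^t=(X_1,\dots,X_t)$.*

These are the process measures of [5] whose measure selection function is computed by an automaton.

### 2.2 Simulation

Take $\nu_1,\dots,\nu_N\in\mathbf P_\phi$ and positive weights $\omega_1,\dots,\omega_N$ with sum one. We require
$$\sum_i\omega_i\,d(\nu_i,\mu)\le\kappa,\qquad\text{where }\mu=\sum_i\omega_i\nu_i. \tag{1}$$
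Here $\kappa>0$ will depend only on $\xi$ and $\phi$. If the $\nu_i$ lie within $\kappa$ of each other, all weights are allowed. For arbitrary $\nu_i$, condition (1) holds when $\omega_i=\kappa/(2N)$ for $i\ge2$.

The source is drawn once, with all choices independent, and is then held fixed:

1. For each $a\in\mathbf X$, draw a uniform permutation $\sigma_a$ of $V=\{1,\dots,s\}$.
2. For each $v\in V$, draw a label $f(v)$, equal to $i$ with probability $\omega_i$.
3. Put $F_v=\nu_{f(v)}$ and $v_0=1$.

## 3 From Data to the Model

### 3.1 Finite-State Subsequence Analysis

A causal rule $\psi:\mathbf X^*\to\{0,1\}$ selects $X_{t+1}$ when $\psi(X^t)=1$. Let $\lambda_{\psi,n}$ be the number of terms it selects from $X^n$, and let $\bar\mu_{\psi,n}$ be their empirical measure. Let $\bar\nu_{\psi,n}$ be the average of the measures that generated those terms.

**Definition 2 (Finite-State Rule)** *A rule is **computed by** an automaton if $\psi(w)$ depends only on the state reached after reading $w$. We denote by $\Psi_k$ the set of rules computed by automata with at most $k$ states.*

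Note that $|\Psi_k|\le2^kk^{\xi k+1}$. The next two notions are those of [5].

**Definition 3 (Visibility and Temporal Homogeneity)**

**(a)** *$P$ makes $\mathbf M$ **visible** $(\Psi,\theta,\delta,m,n)$ if, with probability at least $1-\delta$, every $\nu\in\mathbf M$ is within $\theta$ of some $\bar\mu_{\psi,n}$ with $\psi\in\Psi$ and $\lambda_{\psi,n}\ge m$.*

**(b)** *$P$ is **temporally homogeneous** $(\Psi,\theta,\delta,m,n)$ if, with probability at least $1-\delta$, all the $\bar\mu_{\psi,n}$ with $\psi\in\Psi$ and $\lambda_{\psi,n}\ge m$ are within $\theta$ of each other.*

We also use Theorem 1 of [5], a consequence of Azuma's inequality:
$$P\big(\exists\psi\in\Psi:\ \lambda_{\psi,n}\ge m,\ d(\bar\mu_{\psi,n},\bar\nu_{\psi,n})\ge\varepsilon\big)\le2\xi|\Psi|\,e^{-\varepsilon^2m^2/(2n)}. \tag{2}$$

### 3.2 Visibility and Temporal Homogeneity One State Apart

Our main result is

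**Theorem 1** *There are $\kappa,c\in(0,1/10)$, depending only on $\xi$ and $\phi$, with the following property. Let $\nu_1,\dots,\nu_N\in\mathbf P_\phi$ and their weights satisfy (1), and let $s$ be sufficiently large. With probability at least $1/2$, the source drawn in Section 2.2 is such that, for every $n\ge s^5$, the following holds with $P$-probability at least $1-e^{-n/s^3}$:*
$$\left|\sum_{t=0}^{n-1}\psi(X^t)\big(\mathbf 1[f(V_t)=i]-\omega_i\big)\right|\le n\,s^{-3c} \tag{3}$$
*for all $i$, and for all $\psi$ computed by an automaton that has at most $s$ states and is not isomorphic to $(V,\sigma,v_0)$.*

Thus all these rules meet the measures $\nu_i$ in nearly the same proportions. They include all of $\Psi_{s-1}$, and they may be chosen with full knowledge of the source.

The theorem also limits prediction. The times at which a finite-state predictor announces a given outcome form a selection rule. Hence the long-run success rate of a predictor with $s-1$ states exceeds that of the best constant guess by at most a constant times $Ns^{-3c}$.

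In the language of Definition 3 we obtain

**Theorem 2** *Let $\mathbf M\subseteq\mathbf P_\phi$ be non-empty and covered by $N$ balls of radius $\theta/2>0$ with centers in $\mathbf M$. For every sufficiently large $k$ there are a $(k+1)$-state source $P$ for $\mathbf M$ and a family $\Psi\subseteq\Psi_{k+1}$ of $N$ rules such that, for all $n\ge(k+1)^5$ and with $\delta=e^{-n/(k+1)^4}$:*

**(a)** *$P$ makes $\mathbf M$ visible $\big(\Psi,\theta,\delta,\frac{\kappa}{4N}n,n\big)$;*

**(b)** *$P$ is temporally homogeneous $(\Psi_k,k^{-c},\delta,k^{-c}n,n)$.*

The density of the revealing subsequences in (a) does not depend on $k$. The rules in (b) fail even though they may select far sparser subsequences.

### 3.3 Limits to Hiding

The number of states in Theorem 2 is optimal, and so is the polynomial form of the density in part (b). This is the content of

**Theorem 3** *Let $\mathbf M$ have diameter $\Delta>0$, and let $0<\theta<\Delta/20$, $\alpha>0$ and $s\ge2$. Suppose that an $s$-state source $P$ for $\mathbf M$ makes $\mathbf M$ visible $(\Psi,\theta,1/4,\alpha n,n)$ for a fixed finite family $\Psi$ and all large $n$. Put $L=\lceil2\log s/(\alpha\theta^2)\rceil$. Then, for all large $n$:*

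**(a)** *$P$ is not temporally homogeneous $(\Psi_s,\Delta/2,1/2,\alpha n/3,n)$;*

**(b)** *$P$ is not temporally homogeneous $(\Psi_L,\Delta/2,1/2,\alpha\xi^{-L}n/5,n)$.*

By (a), when $\theta<\Delta/20$ and $k$ is large, **the smallest source satisfying Theorem 2 has exactly $k+1$ states**. Part (b) adapts the entropy argument of [4] and [15]. It shows that, at a sufficiently small polynomial density, logarithmically many states always detect inhomogeneity.

Positivity cannot be dropped from Theorem 2. Let $\mathbf M$ consist of the two point masses on $\{0,1\}$. A $(k+1)$-state source then emits an eventually periodic sequence of period at most $k+1$, and visibility forces each symbol to fill a fixed fraction of the period. If the period is at most $k$, a $k$-state automaton can count the phase. If it is $k+1$, merge a phase that emits 0 with one that emits 1, and let the emitted symbol determine the next phase. In both cases $\Psi_k$ sees both point masses.

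## 4 Conclusions and Future Work

For uniformly positive models and large automata, the gap between visibility and temporal homogeneity can be as small as one state. An analyst who enlarges the family of rules one state at a time may see a single measure, at the resolution of Theorem 2, until the whole model appears at once.

Condition (1) excludes no uniformly positive model, but it does restrict how often widely separated measures are used. We do not know whether Theorem 1 holds for all weights. We have not optimized $\kappa$ and $c$, which are very small. An explicit source, and an extension to automata with random transitions, would also be of interest.

## Appendix A: No Other Automaton Tracks the State

### A.1 Setting

Constants, including those in $O(\cdot)$, depend only on $\xi$ and $\phi$, and $s$ is large. Logarithms are natural. We identify permutations with their matrices and use Euclidean (Frobenius) norms.

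Let $J$ be the $V\times V$ matrix with zeros on the diagonal and ones elsewhere. Let $R^\perp$ be the component of a matrix $R$ orthogonal to $I$ and $J$. Define
$$\mathcal AR=\sum_a\mu(a)\,\sigma_aR\sigma_a^\top .$$
This contraction fixes $I$ and $J$. It preserves their orthogonal complement, the trace, and the positive semidefinite order $\preceq$.

Fix an integer $h$ with $(h+1)(1-\phi)^{h/2}<1/4$, and put $\ell=h+1$. Let $P_v(w)$ be the probability that the source emits $w$ from state $v$, and let $\mu(w)$ be the product probability of $w$. This appendix uses two properties of the source:

**(E)** $\|\mathcal A^hR^\perp\|\le\frac14\|R^\perp\|$ for all $R$.

**(L)** $\Lambda^{-1}\le P_v(w)/\mu(w)\le\Lambda$ for all $v$ and all $|w|\le H$.

Fix an *observer* $(Q,\tau,q_0)$, that is, an automaton with at most $s$ states that is not isomorphic to $(V,\sigma,v_0)$. Let $Q_t$ be its state at time $t$. Start the Markov chain $(V_t,Q_t)$ from any pair reachable from $(v_0,q_0)$, and let $\pi$ be the average of its laws at times $0,\dots,s^2-1$. For $p\ge0$ on $V\times Q$, put
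$$g(p)=\sum_q\max_vp(v,q).$$
For a probability law, this is the best probability of guessing $v$ from $q$.

**Proposition 1** *There is a constant $K\ge1$ such that, if (E) and (L) hold with $H=\lceil K\log s\rceil$ and $1\le\Lambda\le s^{1/200}$, then $g(\pi)\le s^{-1/16}$.*

By (E), every state of the source is reachable. We may therefore pad the observer with unreachable states until $|Q|=s$, and it remains non-isomorphic to the source.

A *defect* of a bijection $j:Q\to V$ is a state $q$ with $j\tau_aq\ne\sigma_ajq$ for some $a$. Identify $Q$ with $V$ through a bijection with the fewest defects. Let $D$ be its set of defects and put $\rho=|D|/s$.

The chain can enter or leave the *diagonal* $\{v=q\}$ only by a step taken when $Q_t\in D$. If $D$ is empty, then $q_0\ne v_0$ and no reachable pair is diagonal.

We write $P^0$ for the law of the chain when the outcomes are i.i.d. $\mu$. By (L), for any common initial law, the probabilities under $P$ and $P^0$ of an event determined by time $H$ differ by a factor of at most $\Lambda$.

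### A.2 Rigidity

We begin with a standard consequence of expansion.

**Lemma 1** *Let $\chi,\chi'$ be permutations of $V$. If $\chi'\sigma_w$ and $\sigma_w\chi$ differ at no more than $e$ points for every $w$ of length $h$, then $\chi$ moves at most $5e$ points.*

*Proof.* We have $\langle\mathcal A^h\chi,\chi'\rangle\ge s-e$, so $\|\mathcal A^h\chi\|^2\ge s-2e$. By (E), $\frac{15}{16}\|\chi^\perp\|^2\le2e$. If $\chi$ moves $b$ points, then
$$\|\chi^\perp\|^2=s-\frac{(s-b)^2}{s}-\frac{b^2}{s(s-1)}=2b-\frac{b^2}{s-1}\ge\frac b2 .\qquad\square$$

Let $r$ be a probability on $Q$, and let $p\ge0$ satisfy $\sum_vp(v,q)\le r(q)$. Write $p_q=p(\cdot,q)$ and define
$$R=\sum_{q:\,r(q)>0}\frac{p_qp_q^\top}{r(q)} .$$
The entries of $R$ are non-negative, and row $v$ sums to at most $\sum_qp(v,q)$. In particular all the entries sum to at most one. Together with the Cauchy–Schwarz inequality, this gives
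$$\|R\|^2\le\max_v\sum_qp(v,q),\qquad g(p)^2\le\operatorname{tr}R\le\sqrt s\,\|R\|,\qquad \operatorname{tr}R\le g(p). \tag{4}$$

Let $p_t$ and $r_t$ be the evolutions of $p$ and $r$ under $P^0$, with associated matrices $R_t$. The vector $p_{t+1,q'}/r_{t+1}(q')$ is the weighted mean of the vectors $\sigma_ap_{t,q}/r_t(q)$ over the pairs $(q,a)$ with $\tau_aq=q'$, with weights proportional to $\mu(a)r_t(q)$. The variance decomposition yields
$$Z_t:=\mathcal AR_t-R_{t+1}=\sum_{q,a}\mu(a)r_t(q)\,e_{q,a}e_{q,a}^\top\succeq0,\qquad e_{q,a}=\frac{\sigma_ap_{t,q}}{r_t(q)}-\frac{p_{t+1,\tau_aq}}{r_{t+1}(\tau_aq)}, \tag{5}$$
where terms with $r_t(q)=0$ are omitted. Hence $\operatorname{tr}R_t$ is non-increasing. So is $\|R_t\|$, because
$$\|R_t\|^2\ge\|\mathcal AR_t\|^2=\|R_{t+1}\|^2+2\langle R_{t+1},Z_t\rangle+\|Z_t\|^2 \tag{6}$$
and all terms on the right are non-negative.

**Lemma 2 (Rigidity)** *Suppose that $\beta=\operatorname{tr}R_0>0$. Put $\gamma=\beta/s$ and define $\eta$ by*
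$$\gamma^2\eta=\|R_0\|^2-\|R_\ell\|^2+(1-\beta)^2/s^2 .$$
*For a constant $C_1$:*

*(i) $\|R_0\|^2\le\gamma^2(s+2\eta)$;*

*(ii) $|D|\le C_1\eta$;*

*(iii) if $p_0$ vanishes on the diagonal, then $s\le C_1\eta$.*

*Proof. Step 1: the matrices are nearly scalar.* Since $0\preceq R_h\preceq\mathcal A^hR_0$, property (E) gives
$$\|R_\ell\|^2\le\|R_0\|^2-\tfrac{15}{16}\|R_0^\perp\|^2 .$$
The off-diagonal entries of $R_0$ sum to at most $1-\beta$, so its component along $J$ has squared norm at most $2(1-\beta)^2/s^2$. Thus $\|R_0-\gamma I\|^2\le2\gamma^2\eta$, which proves (i).

For $t<\ell$, (6) bounds both $\|Z_t\|^2$ and $\langle R_{t+1},Z_t\rangle$ by $\gamma^2\eta$. Since $R_{t+1}-\gamma I=\mathcal A(R_t-\gamma I)-Z_t$, we get $\|R_t-\gamma I\|^2=O(\gamma^2\eta)$ for $t\le\ell$. Therefore, for $t<\ell$,
$$\gamma\operatorname{tr}Z_t=\langle R_{t+1},Z_t\rangle+\langle\gamma I-R_{t+1},Z_t\rangle=O(\gamma^2\eta). \tag{7}$$

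*Step 2: most observer states point to one source state.* For $t\le\ell$, let $G_t$ be the square matrix with columns $G_{t,q}=p_{t,q}/\sqrt{\gamma r_t(q)}$, taken to be zero if $r_t(q)=0$. Then $G_tG_t^\top=R_t/\gamma$, so
$$\|G_t^\top G_t-I\|^2=\|G_tG_t^\top-I\|^2=O(\eta).$$
Let $\iota_t(q)$ be the position of a largest entry of $G_{t,q}$. Let $m_q$ be the square of that entry, and put $b_q=\|G_{t,q}\|^2$. Then $\sum_q(b_q-1)^2=O(\eta)$. Since $G_t$ is non-negative, also
$$\sum_qb_q(b_q-m_q)\le\sum_q\sum_{v\ne u}G_{t,q}(v)^2G_{t,q}(u)^2\le\sum_{v\ne u}(G_tG_t^\top)_{vu}^2=O(\eta).$$

Call $q$ *sharp* at time $t$ if $b_q\ge1/2$ and $m_q\ge0.9\,b_q$. All but $O(\eta)$ states are sharp. Two sharp states with the same image under $\iota_t$ produce an off-diagonal entry of $G_t^\top G_t$ of size at least $0.45$, so there are $O(\eta)$ such pairs.

Write $\approx$ for equality of maps outside $O(\eta)$ points. We have shown that $\iota_t\approx j_t$ for some bijection $j_t$.

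*Step 3: these maps respect the transitions.* Suppose that $q$ is sharp at time $t<\ell$ and that $v=\sigma_a\iota_t(q)$ differs from $u=\iota_{t+1}(\tau_aq)$. The vector $\sqrt{r_t(q)/\gamma}\,e_{q,a}$ equals $\sigma_aG_{t,q}$ minus a positive multiple of $G_{t+1,\tau_aq}$. Its entry at $v$ therefore exceeds its entry at $u$ by at least $(\sqrt{0.9}-\sqrt{0.1})/\sqrt2>0.4$.

By (5), each such pair $(q,a)$ contributes at least $0.08\,\phi\gamma$ to $\operatorname{tr}Z_t$. By (7) there are $O(\eta)$ of them, so $\iota_{t+1}\tau_a\approx\sigma_aj_t$. In particular $\tau_a$ is injective outside $O(\eta)$ points. We may then replace $\iota_{t+1}$ by $j_{t+1}$, and obtain
$$j_{t+1}\tau_a\approx\sigma_aj_t\qquad(0\le t\le h).$$

*Step 4: the maps hardly depend on time.* Put $\chi_t=j_{t+1}j_t^{-1}$. Comparing the last relation at $t$ and $t+1$ gives $\chi_{t+1}\sigma_a\approx\sigma_a\chi_t$ for $t<h$. Hence $\chi_h\sigma_w\approx\sigma_w\chi_0$ for $|w|=h$. Lemma 1 gives $j_1\approx j_0$, so $j_0\tau_a\approx\sigma_aj_0$. The minimality of $D$ proves (ii).

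By (ii), $\tau_a\approx\sigma_a$, and so $j_0\sigma_a\approx\sigma_aj_0$. Lemma 1 now gives $\iota_0\approx j_0\approx\mathrm{id}$. If $p_0$ vanishes on the diagonal, then $\iota_0(q)\ne q$ for every $q$ that is sharp at time 0. This forces $s=O(\eta)$ and proves (iii). $\square$

If $\eta\ge\varepsilon s$ for some $\varepsilon>0$, then (i) gives $\|R_0\|^2\le(2+1/\varepsilon)\gamma^2\eta$. By the definition of $\eta$,
$$\|R_\ell\|^2\le\Big(1-\frac1{2+1/\varepsilon}\Big)\|R_0\|^2+s^{-2}. \tag{8}$$

### A.3 Excursions from the Diagonal

**Lemma 3** *Start $P^0$ from a law with $P^0(V_0=v)\le b/s$ for all $v$. Let $\hat p_t$ be the law of $(V_t,Q_t)$ restricted, without normalization, to paths that avoid the diagonal at times $0,\dots,t$. For a constant $c_1>0$,*
$$g(\hat p_t)=O\big(b^{1/4}e^{-c_1t}+s^{-1/4}\big).$$
*The same bound holds for the probability that the first diagonal time is $t+1$.*

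*Proof.* Form $\hat R_t$ from $\hat p_t$ and the unrestricted law $r_t$ of $Q_t$. Discarding paths only decreases the entries of this matrix. By Lemma 2(iii), inequality (8) therefore holds for $\hat R$, with $\varepsilon=1/C_1$, over every block of $\ell$ steps. (It is trivial if the trace is zero.) Iteration gives $\|\hat R_t\|^2=O(e^{-4c_1t}b/s+s^{-2})$, and (4) proves the first claim.

Given $Q_t$ and the next outcome, exactly one value of $V_t$ leads to the diagonal. So the probability in the second claim is at most $g(\hat p_t)$. $\square$

Fix $T=\lceil K_0\log s\rceil$, with a constant $K_0\ge1$ so large that two things hold for all $t\ge T$. First, the bound in Lemma 3 is $O(s^{-1/4})$ even for $b=s$. Second, for a word $W$ of $t$ i.i.d. $\mu$ outcomes and all $v\ne u$,
$$P^0(\sigma_Wv=v')\le s^{-1}+s^{-4},\qquad P^0(\sigma_Wv=v',\ \sigma_Wu=u')\le2s^{-2}. \tag{9}$$
The bounds (9) follow by applying (E) to matrices with a single non-zero entry.

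**Lemma 4** *There are constants $\rho_0>0$ and $K_1$ with the following property. Suppose that $0<\rho\le\rho_0$ and that the chain starts on the diagonal. With $P^0$-probability at least $\rho/2$, it is off the diagonal at $2T$ consecutive times in $[1,K_1T]$.*

*Proof.* Put $\varepsilon_t=P^0(V_t\ne Q_t)$. We first show that, for a constant $c_2>0$ and all integers $i\ge1$,
$$\varepsilon_{T+i\ell}\ge c_2\min(1,i\rho). \tag{10}$$
Let $t=T+i\ell$, and form the matrices $R_u$ from the full laws of the chain. By (4), $\operatorname{tr}R_u\ge\operatorname{tr}R_t\ge(1-\varepsilon_t)^2$ for $u\le t$.

We may assume that $\varepsilon_t$ is below a small constant. Then each of these traces $\beta$ satisfies $\beta^2\ge1/2$ and $C_1(1-\beta)^2/\beta^2\le1/2\le|D|/2$. By Lemma 2(ii), $\|R_u\|^2$ drops by at least $\rho/(4C_1s)$ in each block of $\ell$ steps.

On the other hand, (4) and (9) give $\|R_T\|^2\le s^{-1}+s^{-4}$ and $\|R_t\|^2\ge(1-4\varepsilon_t)/s$. Hence $4\varepsilon_t\ge i\rho/(4C_1)-s^{-3}$. Since $\rho\ge1/s$, this proves (10).

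Fix an integer $K_2\ge3/c_2$. Let $m\ge1$ be an integer with $K_2m\rho\le1$, and put $t=T+K_2m\ell$. Then $\varepsilon_t\ge3m\rho$. A departure from the diagonal at a time $u\ge T$ requires $V_u\in D$, which has probability at most $2\rho$. So the chain avoids the diagonal throughout $[t-m,t]$ with probability at least $m\rho\ge\rho$.

If $\rho<s^{-1/6}$, take $m=2T$ and we are done.

Otherwise take $m=\lceil2c_1^{-1}\log(1/\rho)\rceil=O(T)$, which is allowed when $\rho_0$ is small. Apply Lemma 3 from time $t-m\ge T$, with $b=2$. The probability of avoiding the diagonal throughout $[t-m,t]$ and returning within the next $2T$ steps is
$$O(e^{-c_1m}+Ts^{-1/4})=O(\rho^2+Ts^{-1/4}).$$
This is at most $\rho/2$ when $\rho_0$ is small and $s$ is large. $\square$

### A.4 Proof of Proposition 1

Take $K$ large enough that $H\ge\max(3,K_1)T$. Start both $P$ and $P^0$ from $\pi$. For an event $B$, let $B_t$ denote its shift by $t$ steps. Since $\pi$ is a time average,
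$$|P(B_t)-P(B)|\le t/s^2. \tag{11}$$
Apply this with $t=1$ to $B_0^c\cap\dots\cap B_{m-1}^c$, and subtract $P(B_0^c\cap\dots\cap B_m^c)$ from both terms. This gives the balance relation
$$\big|P(B_0\cap B_1^c\cap\dots\cap B_m^c)-P(B_0^c\cap\dots\cap B_{m-1}^c\cap B_m)\big|\le s^{-2}. \tag{12}$$

**Many defects: $\rho>\rho_0$.** Let $p_t$ be the law of the chain under $P^0$. By Lemma 2(ii), (8) holds in every block with $\varepsilon=\rho_0/C_1$. For $K$ large enough, $\|R_H\|^2=O(s^{-2})$, and so $g(p_H)=O(s^{-1/4})$. Applying (11) and (L) to the event that the best guess under $\pi$ is correct gives
$$g(\pi)\le\Lambda g(p_H)+H/s^2\le s^{-1/16}.$$

**Reduction when $\rho\le\rho_0$.** Shift the event of a correct guess to time $T$, and separate the paths that meet the diagonal by then. By (11), (L) and Lemma 3,
$$g(\pi)=O\big(T\,P(V_0=Q_0)+\Lambda s^{-1/4}\big).$$
Since $\frac1{12}-\frac4{200}>\frac1{16}$, it suffices to prove
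$$P(V_0=Q_0)=O(T^2\Lambda^4s^{-1/12}). \tag{13}$$
If $\rho=0$, the left side is zero. So assume $\rho\ge1/s$.

Let $A$ be any event that is determined by time $T$ and implies $V_T=Q_T$. Put
$$E=A_0^c\cap\dots\cap A_{2T-1}^c\cap A_{2T}.$$
Apply Lemma 4 and (L) from time $T$. Given $A$, with $P$-probability at least $\rho/(2\Lambda)$ there is a $t<H$ such that $A_t$ holds and $A_{t+1},\dots,A_{t+2T}$ all fail. By (11) and (12),
$$\frac{\rho}{2\Lambda}P(A)\le H\big(P(E)+H/s^2\big).$$
The event $E$ is determined by time $3T\le H$. Hence
$$P(A)=O\big(T\Lambda^2P^0(E)/\rho+T^2\Lambda/s\big). \tag{14}$$

**Intermediate case: $s^{-1/6}\le\rho\le\rho_0$.** Take $A=\{V_T=Q_T\}$. Lemma 3, applied from time $T$, gives $P^0(E)=O(s^{-1/4})$. Now (14) and (11) prove (13).

**Few defects: $\rho<s^{-1/6}$.** Here the bound on $P^0(E)$ must itself contain a factor $\rho$. Take
$$A=\{V_0=Q_0\text{ and }Q_0,\dots,Q_{T-1}\notin D\},\qquad D'=D\cup\bigcup_a\tau_aD .$$
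By (9), (L) and (11), $P(V_0=v)\le2\Lambda/s$ for every $v$. This bound persists under $P^0$ because the $\sigma_a$ are permutations. Under $P$ it persists up to the error in (11).

Suppose that $A$ fails but the chain meets the diagonal by time $T$. Then the chain either visits a defect while on the diagonal or enters the diagonal from a defect. In both cases $V_t\in D'$ for some $t\le T$, which has probability $O(T\Lambda\rho)$ under either law. This has two consequences. First,
$$P(V_0=Q_0)\le P(A)+O(T\Lambda s^{-1/6}). \tag{15}$$
Second, by Lemma 3, the measure $p(v,q)=P^0(A^c,\,V_T=v,\,Q_T=q)$ satisfies
$$g(p)=O(T\Lambda s^{-1/6}). \tag{16}$$

On $E$ we have $Q_{2T-1}\in D$, since otherwise $A_{2T}$ would imply $A_{2T-1}$. Thus $E$ implies $A^c$, the relation $V_{2T}=Q_{2T}\in D'$, and the event
$$B=\{Q_{2T-1}\in D\text{ and }Q_{2T},\dots,Q_{3T-1}\notin D\}.$$
By (11) and (12),
$$P(B)\le P(Q_0,\dots,Q_{T-1}\notin D,\ Q_T\in D)+2T/s^2 .$$
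On the event on the right, $Q_T=\sigma_{X^T}Q_0$. By (9), that event has $P^0$-probability at most $2\rho$. Two uses of (L) now give $P^0(B)\le3\Lambda^2\rho$.

Call $(v,q)$ *light* if $p(v,q)\le s^{-1/12}P^0(Q_T=q)$, and *heavy* otherwise. Split $P^0(E)$ according to the type of $(V_T,Q_T)$.

- The state $Q_T$ and the later outcomes determine whether $B$ holds. They also determine the only value of $V_T$ that gives $V_{2T}=Q_{2T}$. So light pairs contribute at most $s^{-1/12}P^0(B)$.
- Each $q$ belongs to at most $s^{1/12}$ heavy pairs, so heavy pairs have total $p$-mass at most $s^{1/12}g(p)$. From each of them, $V_{2T}\in D'$ has probability $O(\rho)$ by (9).

With (16), this gives $P^0(E)=O(T\Lambda^2\rho s^{-1/12})$. Now (14) and (15) prove (13). $\square$

## Appendix B: Proof of Theorem 1

Take $K$, $H$ and $T$ from Appendix A, and put
$$\zeta=\frac{\phi}{200\log(\xi^2/\phi)},\qquad\Lambda=s^\zeta,\qquad L=\Big\lfloor\frac{\log s}{2\log(\xi^2/\phi)}\Big\rfloor .$$
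Then $\zeta\le1/200$ and $L\le T$. Put also
$$\varepsilon=\frac{\zeta}{4K},\qquad b=\frac{\log(20\xi)}{\varepsilon},\qquad\kappa=\min\{\phi^3/4,\ e^{-b/\phi}\},\qquad c=\zeta/6 .$$
In Steps 1–3, probabilities refer to the draw of the source.

**Step 1: property (E).** We use two published results.

- Consider independent uniform permutations acting by conjugation on the orthogonal complement of $I$ and $J$. The norm of any fixed polynomial in them converges in probability to its norm in the regular representation of the free group [2, Theorem 5].
- In that representation, a linear combination of reduced words of length $h$ has norm at most $h+1$ times the Euclidean norm of its coefficients [9].

For $\mathcal A^h$ the limit is therefore at most
$$(h+1)\Big(\sum_a\mu(a)^2\Big)^{h/2}\le(h+1)(1-\phi)^{h/2}<\tfrac14 .$$
So (E) holds with probability $1-o(1)$.

**Step 2: property (L).** Give state $v$ the cost $U(v)=\max_a|\log(F_v(a)/\mu(a))|$, which is at most $d(F_v,\mu)/\phi$. By convexity and (1),
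$$\mathrm E\,e^{bU(v)}\le1+\kappa e^{b/\phi}\le2 .$$
So a given set of at most $j$ states has total cost above $\varepsilon j$ with probability at most $(10\xi)^{-j}$.

For $j\le H$, the expected number of simple directed cycles of length $j$ is at most $s\xi^j/(s-j)\le2\xi^j$. Hence, except with probability $\sum_j2\cdot10^{-j}=2/9$, every simple cycle of length $j\le H$ costs at most $\varepsilon j$.

There are at most $s\xi^H$ simple paths with at most $H$ states. Except with probability $s10^{-H}=o(1)$, each costs at most $\varepsilon H$.

Erasing loops splits any walk with at most $H$ states into a simple path and simple cycles. Its cost is then at most $2\varepsilon H\le\log\Lambda$, which proves (L).

**Step 3: distinct states have nearly uncorrelated futures.** Fix $i$. Put $y(v)=\mathbf 1[f(v)=i]-\omega_i$ and
$$\Gamma_t(v,u)=\sum_{|w|=t}\frac{P_v(w)P_u(w)}{\mu(w)}\,y(\sigma_wv)\,y(\sigma_wu).$$

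Fix $v\ne u$ and expose the states $\sigma_wv$ and $\sigma_wu$, for $|w|\le L$, one at a time. They fail to be all distinct with probability $O(\xi^{2L}/s)$. Since $|\Gamma_L|\le\phi^{-L}$, this case contributes $O(s^{-1/2})$ to $\mathrm E|\Gamma_L(v,u)|$.

If the states are all distinct, the factors $y$ are centered, independent of each other, and independent of the coefficients. By (1), $\mathrm E(F_v(a)/\mu(a))^2\le1+\kappa/\phi^2$. Averaging over the labels gives
$$\mathrm E\,\Gamma_L(v,u)^2\le(1+\kappa/\phi^2)^{2L}\sum_{|w|=L}\mu(w)^2\le e^{-\phi L/2}.$$
Altogether $\mathrm E|\Gamma_L(v,u)|=O(s^{-5\zeta})$. By Markov's inequality, with probability $1-o(1)$, for all $i$,
$$\sum_{v\ne u}|\Gamma_L(v,u)|\le s^{2-4\zeta}. \tag{17}$$

Thus (E), (L) and (17) hold together with probability at least $7/9-o(1)$. Fix such a source.

**Step 4: the mean bias of a rule.** Let $t=T+L\le H$. By (L), $\Gamma_t(v,v)\le\Lambda$. For $v\ne u$, split each word after $T$ outcomes and use (L), (9) and (17):
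$$|\Gamma_t(v,u)|\le\Lambda^2\sum_{|w|=T}\mu(w)\,|\Gamma_L(\sigma_wv,\sigma_wu)|\le2s^{-2\zeta}.$$

Take a rule as in Theorem 1, and regard $\psi$ as a function of the observer's state. Take $\pi$ as in Appendix A, and form $R$ from $\pi$ and its marginal $r$ on $Q$. Then
$$\mathrm E_\pi[\psi(Q_t)y(V_t)]=\sum_{q,\ |w|=t}\psi(\tau_wq)\sum_v\pi(v,q)P_v(w)\,y(\sigma_wv).$$
By Cauchy–Schwarz with weights $r(q)\mu(w)$, the square of this quantity is at most
$$\sum_{v,u}R(v,u)\Gamma_t(v,u)\le\Lambda\operatorname{tr}R+2s^{-2\zeta}\le3s^{-2\zeta}.$$
The last step uses (4) and Proposition 1. By (11), $|\mathrm E_\pi[\psi(Q_0)y(V_0)]|\le2s^{-\zeta}$.

**Step 5: concentration.** Divide time into blocks of length $s^2$. Step 4 applies from every reachable pair. So the average of $\psi(Q_t)y(V_t)$ over a block has conditional mean, given the past, of size at most $2s^{-\zeta}$.

By the Azuma–Hoeffding inequality, the left side of (3) exceeds $3ns^{-\zeta}+s^2$ with probability at most
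$$2\exp\big(-s^{-2\zeta}\lfloor n/s^2\rfloor/2\big).$$
There are at most $Ne^{O(s\log s)}$ pairs $(i,\psi)$. For $n\ge s^5$ and large $s$, the total failure probability is at most $e^{-n/s^3}$, and $3ns^{-\zeta}+s^2\le ns^{-3c}$. $\square$

## Appendix C: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $\nu_1,\dots,\nu_N$ be the centers of the balls. Put $\omega_i=\kappa/(2N)$ for $i\ge2$, and give the remaining weight to $\nu_1$. Then $d(\nu_1,\mu)\le\kappa/2$, so (1) holds. Take a source from Theorem 1 with $s=k+1$. Let $\Psi$ consist of the rules $\psi_i(X^t)=\mathbf 1[f(V_t)=i]$, for which $\bar\nu_{\psi_i,n}=\nu_i$.

Suppose that (3) holds. For the rule that selects everything, it gives
$$\lambda_{\psi_i,n}\ge(\omega_i-s^{-3c})n\ge\frac{\kappa n}{4N}.$$
For $\psi\in\Psi_k$ with $\lambda_{\psi,n}\ge k^{-c}n$, it gives $d(\bar\nu_{\psi,n},\mu)\le Nk^{-2c}$.

Apply (2) to $\Psi\cup\Psi_k$ with $m=k^{-c}n$ and $\varepsilon=k^{-c}/3$. For large $k$, both conclusions follow by the triangle inequality, outside an event of probability at most
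$$e^{-n/s^3}+e^{O(s\log s)}e^{-nk^{-4c}/18}\le e^{-n/s^4}.\qquad\square$$

**Proof of Theorem 3.** Choose an outcome $z$ for which $b^+=\sup_{\nu\in\mathbf M}\nu(z)$ and $b^-=\inf_{\nu\in\mathbf M}\nu(z)$ differ by $\Delta$. Let $V^\pm=\{v:|F_v(z)-b^\pm|\le4\theta\}$.

By visibility and (2), with probability at least $3/4-o(1)$ there are rules $\psi^\pm\in\Psi$, each selecting at least $\alpha n$ terms, with $|\bar\nu_{\psi^\pm,n}(z)-b^\pm|\le2\theta$. By Markov's inequality, each of $V^+$ and $V^-$ is then visited at least $\alpha n/2$ times.

Let $n\to\infty$. With probability at least $3/4$, the chain $V_t$ enters a recurrent class whose stationary law gives each of $V^\pm$ mass at least $\alpha/2$. Consider any such class.

(a) The rules $\mathbf 1[V_t\in V^\pm]$ belong to $\Psi_s$ and have limiting densities at least $\alpha/2$. Their limiting frequencies of $z$ differ by at least $\Delta-8\theta>\Delta/2$.

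(b) Start the source from the stationary law of the class. By the chain rule for mutual information,
$$\sum_{j<L}I(V_0;X_{j+1}\mid X^j)\le\log s .$$
By Pinsker's inequality, for some $j<L$,
$$\mathrm E\big(F_{V_j}(z)-P(X_{j+1}=z\mid X^j)\big)^2\le\frac{\log s}{2L}\le\frac{\alpha\theta^2}4 .$$
So, for each sign, $P(X_{j+1}=z\mid X^j)$ is within $5\theta$ of $b^\pm$ with probability at least $\alpha/4$. Some word $w^\pm$ of length $j$ with this property has probability at least $\alpha\xi^{-L}/4$.

The rule that selects whenever the past ends in $w^\pm$ needs only $j+1\le L$ states, since it stores the longest prefix of $w^\pm$ that is a suffix of the past. By the ergodic theorem, these two rules have limiting densities at least $\alpha\xi^{-L}/4$. Their limiting frequencies of $z$ differ by at least $\Delta-10\theta>\Delta/2$.

In both parts, the event required for homogeneity therefore fails with probability at least $3/4-o(1)>1/2$. $\square$
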